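# Individual Regret in Decentralized Asynchronous Multi-player Bandits: Square Root in the Lifetime, Additive in the Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous multi-player bandit of Fan, Zhao, Li and Wang (2025), $M$ players enter and leave a $K$-armed game of $T$ steps without notice. They observe collisions but have no common clock. The known regret bound concerns only the sum over all players. We bound the regret of every player against her equal share of the optimal reward.

We assume that the schedule is fixed in advance, that arm labels are common, and that players know $T$ and a bound $m\le K$ on the number active at once. With high probability, a player who stays $T^j$ steps and overlaps with $M^j$ players has regret
$$O\big(\sqrt{KT^j\log T}+M^jmK^3\log^3T\big).$$
Up to $\sqrt{\log T}$, the first term is the minimax regret she would face alone. A linear dependence on $M^j$ is unavoidable. The same algorithm has total regret $O(\sqrt{KMT}\log T+m^2K^3M\log^3T)$, with no gap assumption. It uses a fixed table of exponential size, so we do not claim computational efficiency.

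## 1 Introduction

In a multi-player bandit, several players repeatedly choose among $K$ arms, and players who choose the same arm collide and earn nothing. The standard example is a set of radios sharing channels. When all players start together and stay to the end, they can use collisions to exchange statistics and nearly match a central controller (Boursier and Perchet, 2019). They can also divide the reward evenly by rotating over the best arms (Liu and Zhao, 2010).

Radios, however, are switched on and off independently. Fan et al. (2025) study arbitrary unannounced arrivals and departures without a global clock. With $M$ players in all, at most $m\le K/2$ of them active at once, their algorithm ACE has total regret
$$O\Big(m^{3/2}M\sqrt{T\log T}+\frac{mKM\log T}{\Delta^2}+m^2KM\log T+(mKM)^2\Big).\tag{1}$$
Here $\Delta>0$ is the smallest gap between consecutive means among the $m+1$ best arms.

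A bound on the total promises nothing to a particular user. If two permanent players settle on the two best arms, the total regret stops growing, but one of them falls linearly behind an equal share. A user who stays briefly also needs a bound in terms of her own stay. Appendix A discusses further related work.

### 1.1 Our Contribution

We strengthen (1) to a guarantee for each player. There are two obstacles.

1. **Departures of others are costly.** A departure is noticed only when an expected collision fails to occur. Players must therefore collide on purpose, and they lose reward between a departure and its detection. Balancing the two costs about $\sqrt\ell$ for a companion who stays $\ell$ steps. If costs are split evenly, a permanent player with $M$ successive companions pays $M\sqrt{T/M}=\sqrt{MT}$.
2. **Equal sharing needs agreement.** Players must follow one rotation on one clock, although any arrival or departure can corrupt their messages.

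Our algorithm, **Sponsored Roll Calls (SRC)**, handles the first obstacle by transfers. Each attendance check has a sponsor, who gives the others some of her turns on the best arm. The time until the next check is limited by how often the least frequent sponsor has paid. A player who leaves has then already compensated those who arrived before her. For the second obstacle, SRC makes players with different plans collide before either can start using a conflicting plan. A third player cannot hide such a collision.

Under Assumption 1 below, we obtain the following bounds. The SRC column omits additive terms of $M^jmK^3\log^3T$ for player $j$ and $m^2K^3M\log^3T$ for the total. The ACE column omits the last two terms of (1).

| | ACE | SRC |
|---|---|---|
| Active players | $m\le K/2$ | $m\le K$ |
| Regret of player $j$ | no bound given | $\sqrt{KT^j\log T}$ |
| Total regret, gap $\Delta$ | $m^{3/2}M\sqrt{T\log T}+\frac{mKM\log T}{\Delta^2}$ | $\sqrt{mMT}\log T+\frac{KM\log T}{\Delta}$ |
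| Total regret, no gap | no bound given | $\sqrt{KMT}\log T$ |

For example, fix $K$ and let $\sqrt T$ players pass through. A permanent player has regret $\tilde O(\sqrt T)$, whereas an even split of the total bound would give $\tilde O(T^{3/4})$.

We also prove lower bounds for both gap-free leading terms and for the linear dependence on $M^j$. We do not claim that the factor $mK^3\log^3T$ is optimal. Our additive term for the total is larger than the third term of (1). It is at most the first term of (1) once $T\ge mK^6\log^5T$.

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge\max\{K,8\}$ steps. Player $j\in[M]$ is active on a nonempty interval $\mathcal T^j\subseteq[T]$ of length $T^j$. Let $m_t$ be the number of active players at step $t$. Let $M^j$ be the number of players, including $j$, whose interval meets $\mathcal T^j$.

An active player pulls an arm $\pi^j(t)\in[K]$. She observes the collision indicator $\eta^j(t)$ and the reward $X_{\pi^j(t)}(t)(1-\eta^j(t))$. The variables $X_k(t)\in[0,1]$ are independent, and those of arm $k$ have a fixed law with mean $\mu_k$. The sorted means are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, and ties are allowed. A player does not know the current step $t$, the intervals, or $M$.

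**Assumption 1.** The intervals are fixed before play, and $m_t\le m\le K$ for all $t$. Players know $K$, $T$ and $m$, use the same arm labels, and run the same algorithm with private randomness.

The choice $m=K$ is permitted. The *equal share* at step $t$ and the *individual regret* of player $j$ are
$$b_t:=\frac1{m_t}\sum_{k\le m_t}\mu_{(k)},\qquad R^j:=\sum_{t\in\mathcal T^j}\Big(b_t-\mu_{\pi^j(t)}\big(1-\eta^j(t)\big)\Big).$$
The total regret of Fan et al. is exactly $R(T)=\mathbb E\sum_jR^j$. All constants hidden in $O(\cdot)$ are absolute.

## 3 Algorithm

### 3.1 Notations

Set
$$\lambda=\lceil8\ln T\rceil,\qquad L=3K\lambda,\qquad H=2L,\qquad\rho=12\lambda.$$
On arrival, player $j$ draws an identifier of $2\lambda$ random bits. She keeps a *counter* $h^j$ and, for each arm $k$, a sample count $N^j_k$ and a sample sum $S^j_k$. These are integers in $[0,T]$, initially zero. Her *record* is a string of fixed length $\beta=O(K\log T)$, consisting of a leading 1, her identifier and these integers.

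A *plan* $P$ is a list of $n\in[m]$ nonzero $\beta$-bit strings, read as records. Positions in the list are *roles*. There are at most $2^{m\beta}$ plans. Set
$$V_0=K(2m\beta+\lambda),\qquad V=KL+V_0,\qquad D=H+3L+V+1.$$

A player *beeps* by pulling arm 1 and *listens* by pulling a uniformly random arm. She *hears silence* if she listens, draws arm 1 and has no collision.

### 3.2 Assembly Phase

A player's stay is a sequence of *attempts*. Stages 1–5 of an attempt assemble the players, and stage 6 collects reward. To *restart* is to begin a new attempt at the next step, keeping one's record.

> **Algorithm 1: one attempt of SRC**
>
> 1. **Scatter.** Listen for $H$ steps.
> 2. **Tone.** Beep for $D$ steps.
> 3. **Wait.** Listen until silence is heard.
> 4. **Meet.** Run the alignment and then the exchange, obtaining a plan $P$ and a role $r$. Restart if $3L$ consecutive steps of Meet pass without hearing silence.
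> 5. **Check.** For $a=0,\dots,K-1$, pull arm $r+a$ for $L$ steps. Then, for $u=1,\dots,V_0$, pull arm $r+F(P,u)$. Labels are taken modulo $K$. Restart after any collision.
> 6. **Work.** Follow Section 3.3.

**Alignment.** The player numbers her steps in Meet from 1. She beeps at steps $2La$ for $a\in[L]$ and listens otherwise. Let $d$ be the largest element of $\{0,\dots,L-1\}$ such that she heard silence at none of the steps $2La+d$, $a\in[L]$. The value $d=0$ always qualifies. Her alignment ends with step $2L(L+1)+d$.

**Exchange.** A *slot* has $2L$ steps. In its first half, the player beeps to send 1 or listens to send 0. She reads 0 if she hears silence in that half, and reads 1 otherwise. In the second half she listens.

The exchange has $m$ passes of $\beta$ slots. In a pass, a player who is not yet listed sends her record, most significant bit first. If she reads 1 while sending 0, she sends zeros for the rest of the pass. She becomes listed when the string she reads in a pass equals her record, and sends only zeros afterwards.

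Her plan is the list of nonzero strings she has read. Her role is the first position of her own record. If her record is missing, she restarts.

**The table $F$.** Let $\sigma_{P,r}(u)$ be the arm prescribed to role $r$ of plan $P$ at the $u$-th step from the start of Check, continuing into Work as if there were no restart. The Work schedule is a deterministic function of $(P,r)$ and does not involve $F$. We fix, as part of the algorithm, a table with the following property.

**Lemma 1.** There is a table $F$ such that the following holds for all $(P,r)$, all $(P',r')$ and all integers $s\in[-KL,T]$ with $(P',s)\ne(P,0)$. Some $u\in(KL,V]$ satisfies $\sigma_{P,r}(u)=\sigma_{P',r'}(u+s)$.

Players who begin Check at the same step with the same plan are *teammates* for those attempts.

### 3.3 Work Phase

Let the plan have $n$ roles. Let $N_k$ and $S_k$ be the totals of the counts and sums that it lists for arm $k$, and set
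$$U_k=\min\big\{1,\ S_k/N_k+\sqrt{\lambda/N_k}\big\},$$
with $U_k=1$ if $N_k=0$. Let $\mathcal A$ consist of the $n$ arms with the largest indices $U_k$, ranked in decreasing order with ties broken by label. Let $\bar U$ be their average index. Let $\delta\in[0,1]$ be the difference between their largest and smallest index.

Role $r$ first pauses on arm $r$ for $H$ steps. The rest of Work consists of blocks, and each block consists of cycles.

**Cycles.** A cycle has $n$ rounds. Each round is a *service step* followed by a *sampling step*. The roles are placed in positions $1,\dots,n$. In both steps of round $s\in\{0,\dots,n-1\}$, position $i$ is *assigned* the arm of $\mathcal A$ with rank $i+s$ modulo $n$.

In an *ordinary* cycle, positions equal roles. In a cycle where $z$ *pays* $z'$, role $z$ takes position 1, role $z'$ takes position $n$, and the others fill the remaining positions in order. The assignments of $z$ and $z'$ are then swapped in the first service step. This moves index value $\delta$ from $z$ to $z'$.

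**Blocks.** If $\delta=0$, which includes the case $n=1$, there is one endless block of ordinary cycles. Otherwise let $g=\lceil\rho/\delta\rceil$, so that
$$g\ge\rho,\qquad \rho\le g\delta\le2\rho.\tag{2}$$
The *sponsor* of a block is the role with the smallest counter, with ties broken by role. Her counter $h$ is the *level* of the block. The block has $g(h+5K)$ cycles. In the first $5g(n-1)$ of them, the sponsor pays each other role $5g$ times, in role order. The remaining cycles are ordinary.

After the block, the sponsor's counter increases by one. Every player tracks all counters from the plan as if nobody had left.

**Roll calls.** The first $\rho(n-1)$ steps of a block form its *roll call*. Their service steps are divided into $2(n-1)$ successive *tests*, each of $3\lambda$ service steps. The tests concern the pairs of roles
$$(1,2),(2,3),\dots,(n-1,n),\quad(n-1,n),\dots,(2,3),(1,2).$$
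In a test of $(r,r+1)$, both roles pull the arm assigned to $r$. Outside her own tests, a player pulls her assigned arm. Each role has at most $\rho$ test steps per block.

**Samples and restarts.** After a collision-free sampling step on arm $k$, player $j$ adds 1 to $N^j_k$. She also adds to $S^j_k$ a Bernoulli variable whose mean is the observed reward. She restarts if any of the following happens:

- she has a collision outside her tests;
- she has no collision in a step of one of her tests;
- one of her counts becomes a power of two ($1,2,4,\dots$).

The Work stage of one attempt is a *stint*. A player *completes* a cycle, roll call or block if she is still in that stint at the following step. For $n=1$, completing the empty roll call means reaching the first step of the block. The counter in her own record increases only when she completes a block as its sponsor, and it does so at that following step. Records do not change outside Work.

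## 4 Theoretical Analysis

Write
$$\Lambda=\sum_{k>m}\frac1{\mu_{(m)}-\mu_{(k)}},\qquad\kappa=\min\{m,\log T\}.$$
Here $\Lambda=0$ if $m=K$, and $\Lambda=\infty$ if $\mu_{(m)}=\mu_{(m+1)}$.

**Theorem 1.** Under Assumption 1, with probability at least $1-T^{-2}$, every player $j$ running SRC satisfies
$$R^j\le O\Big(\min\Big\{\sqrt{KT^j\log T},\ \sqrt{mT^j\log T}+\Lambda\log T\Big\}+M^jmK^3\log^3T\Big).$$

**Theorem 2.** Under Assumption 1, SRC satisfies
$$R(T)\le O\Big(\min\Big\{\sqrt{\kappa KMT\log T},\ \sqrt{\kappa mMT\log T}+M\Lambda\log T\Big\}+m^2K^3M\log^3T\Big).$$

In the setting of (1) we have $\Lambda\le K/\Delta$. Since $\kappa\le m$, Theorem 2 reduces the first term of (1) by a factor of at least $\sqrt{mM}$, and the second by a factor of at least $m/\Delta$.

**Proposition 3.** There is an absolute constant $c>0$ such that the following hold for every algorithm under Assumption 1.

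1. For $M\le T/K$, some instance with $M$ players has $R(T)\ge c\sqrt{KMT}$ and contains a player with $T^j=\lfloor T/M\rfloor$ and $\mathbb ER^j\ge c\sqrt{KT^j}$.
2. For $m\ge2$, even if the means are known to be $(1,\frac12,0,\dots,0)$, some schedule with at most two players has $\max_j\mathbb ER^j\ge c\sqrt T$.
3. For $m\ge2$ and $2\le M\le T$, some instance contains a player with $M^j=M$ and $\mathbb ER^j\ge(M-1)/(4K)$.

We now prove the theorems from four further lemmas. All lemmas and Proposition 3 are proved in Appendix B. That appendix defines an event $\mathcal E$ of probability at least $1-T^{-2}$, and we work on $\mathcal E$ throughout this section.

**Lemma 2.** Whenever a player is in Work, every other active player is either her teammate in Work or is in Scatter.

Call a player's stint *certified* if she completes its first roll call.

**Lemma 3.** If a player completes the roll call of a block, then every role was held by her or by a teammate in Work at the first step of that block.

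In a certified stint beginning at $t_0$, the holders of the roles, called *members*, are exactly the players active at both $t_0$ and $t_0+H$. The plan consists of their records at $t_0$, and for every arm $k$,
$$\mu_k\le U_k\le\mu_k+2\sqrt{\lambda/N_k}.\tag{3}$$

**Lemma 4.** Player $j$ spends $Z^j=O(M^jmK^3\log^3T)$ steps outside Work. Her number of attempts is $J^j\le1+Z^j/H$.

**Decomposition.** Fix $j$. Let $\mathcal C$ be the set of steps in the cycles that she completes in certified stints. For $t\in\mathcal C$, let $k_t$ be her assigned arm, and let $d_t$ be the number of members who have left the system. The symbols $n,\delta,U_k,\bar U$ refer to her current plan.

At least $n-d_t$ players are active. By (3), $b_t$ is therefore at most the average of the $n-d_t$ largest indices. This average exceeds $\bar U$ by at most $\delta d_t/n$. At a step of $\mathcal C$ outside her tests, $j$ pulls $k_t$ without collision. Hence
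$$R^j\le\underbrace{|\mathcal T^j\setminus\mathcal C|}_{\mathrm I}+\underbrace{\sum_{t\in\mathcal C}\big(\bar U-U_{k_t}+\mathbb 1[j\text{ tests at }t]\big)}_{\mathrm{II}}+\underbrace{\sum_{t\in\mathcal C}\frac{\delta d_t}n}_{\mathrm{III}}+\underbrace{\sum_{t\in\mathcal C}(U_{k_t}-\mu_{k_t})}_{W^j}.$$

Let $Q^j$ be the number of blocks that $j$ completes with another member as sponsor. Let $Y^j$ be the sum of $n$ over the blocks that she completes as sponsor. Terms II and III both involve $Q^j$, with opposite signs.

**Term I.** An uncertified stint lasts at most $H+\rho K=3H$ steps. A certified stint has at most $H+2K$ steps outside $\mathcal C$. Thus $\mathrm I\le Z^j+3HJ^j$.

**Term II.** Over a full cycle, $\bar U-U_{k_t}$ sums to $\delta$ if $j$ pays, to $-\delta$ if she is paid, and to 0 otherwise. By (2), a completed block with another sponsor contributes at most $-5\rho+\rho$. Any other block contributes at most $10\rho(n-1)+\rho\le10\rho n$. Each stint has at most one incomplete block, so
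$$\mathrm{II}\le-4\rho Q^j+10\rho Y^j+10\rho KJ^j.\tag{4}$$

**Term III.** A player $z$ is counted in $d_t$ in at most one stint of $j$, namely the one during which she leaves. Only stints with $\delta>0$ contribute. Consider the block containing $z$'s last step in Work with that team. Let $t(z)$ be its first step and $h(z)$ its level.

By Lemma 3, $j$ does not complete the next roll call. By (2), the contribution of $z$ is therefore at most
$$\frac\delta n\Big(2ng\big(h(z)+5K\big)+\rho n\Big)\le4\rho\,h(z)+21\rho K.\tag{5}$$
Both players are in Work at $t(z)$, so their tracked counters are their true counters. The level is the smallest counter, and hence $h(z)\le\min\{h^j,h^z\}$ at that step. We sum separately over two kinds of players $z$.

*Players who arrived before $j$.* By Lemma 3, such a player is a member in every block that $j$ has completed as sponsor by $t(z)$. Using $h(z)\le h^j$, these players have $\sum_zh(z)\le Y^j$.

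*All other players.* Here we use $h(z)\le h^z$. Player $j$ is active at each increment of $h^z$ up to $t(z)$. By Lemma 2, at such an increment she either completes the same block, which is then counted in $Q^j$, or is in Scatter.

Any two increments, by any players, are at least $H$ steps apart. Indeed, a sponsor who completes a block was in Work throughout it, the block is longer than $H$, and everyone else in Work during it is her teammate. Each Scatter stage of $j$ thus contains at most one increment. These players therefore have $\sum_zh(z)\le Q^j+J^j$.

Summing (5) gives
$$\mathrm{III}\le4\rho\,(Q^j+Y^j+J^j)+21\rho KM^j.$$
The term $4\rho Q^j$ cancels against (4). Since $\rho K=2H$, Lemma 4 yields
$$R^j\le14\rho Y^j+W^j+O(M^jmK^3\log^3T).\tag{6}$$

**The cost of sponsoring.** Let $w^j$ be the total length of the blocks that $j$ completes as sponsor. Then $w^j\le T^j$. Completed blocks are disjoint by Lemma 2, so also $\sum_jw^j\le T$.

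Suppose her $i$-th such block has $n_i$ members. Its level is $i-1$, so by (2) its length is at least $2\rho\,i\,n_i$. Therefore
$$(Y^j)^2\le2\sum_in_i\sum_{i'\le i}n_{i'}\le2m\sum_ii\,n_i\le\frac{mw^j}\rho,$$
that is,
$$\rho Y^j\le\sqrt{\rho mw^j}.\tag{7}$$

**The cost of learning.** For a set $\mathcal K$ of arms, let $W^j(\mathcal K)$ be the part of $W^j$ with $k_t\in\mathcal K$.

**Lemma 5.** For every set $\mathcal K$ of arms,
$$W^j(\mathcal K)\le12\sqrt{2\lambda|\mathcal K|T^j},\qquad\sum_jW^j(\mathcal K)\le6\sqrt{\lambda|\mathcal K|MT(1+\ln T)}.$$
If $\mu_k<\mu_{(m)}$, then $W^j(\{k\})\le48\lambda/(\mu_{(m)}-\mu_k)$.

**Proof of Theorem 1.** Insert (7) into (6) and use $w^j\le T^j$. For the first bound, apply Lemma 5 with $\mathcal K=[K]$. For the second, let $\mathcal K$ be the $m$ best arms, and apply the last claim of Lemma 5 to each remaining arm. ∎

**Proof of Theorem 2.** Sum (6) over $j$. Charging each overlapping pair of players to its later arrival gives $\sum_jM^j\le2mM$. By (7) and Cauchy–Schwarz, $\sum_j\rho Y^j\le\sqrt{\rho mMT}$.

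Since $\sum_jT^j\le mT$, the first two bounds of Lemma 5 together give
$$\sum_jW^j(\mathcal K)=O\big(\sqrt{\kappa|\mathcal K|MT\log T}\big).$$
Choose $\mathcal K$ and treat the remaining arms as in the previous proof. The complement of $\mathcal E$ adds at most $mT\cdot T^{-2}\le1$ to the expectation. ∎

## 5 Conclusion

Under Assumption 1, every player can have nearly the regret of a single-player bandit over her own stay, plus an additive charge for each player she meets. The same algorithm has total regret within a logarithmic factor of the minimax rate, apart from the sum of these charges. Reducing the charge and replacing $F$ by an efficient explicit construction remain open. We have not evaluated SRC experimentally.

## Appendix A: Related Work

**Changing populations.** The closest work is Fan et al. (2025), from which we take the model and the use of deliberate collisions to detect departures. Rosenski et al. (2016) obtain total regret $\tilde O(\sqrt{xT})$ for $x$ population changes, using a shared clock and a known lower bound on the gap. Hanawal and Darak (2018) also study dynamic populations, with restrictions on when changes occur. Boursier and Perchet (2019) allow arbitrary arrivals but no departures.

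Chen, Gao and Zhang (2026) study unannounced changes in matching markets, where an arm accepts one of its proposers, and count the rounds with an incorrect matching. Like SRC, their protocol recalls players to a designated arm and lengthens the intervals between checks.

**Individual guarantees.** Bar-On and Mansour (2019) and Barnea et al. (2024) bound individual regret for communicating agents without collisions. Xu (2026) bounds total regret in open systems in terms of agents' lifetimes, also with communication and without collisions. We know of no earlier individual regret bound in the model of Section 2.

**Borrowed techniques.** Fair rotation is due to Liu and Zhao (2010), and sending statistics through collisions to Boursier and Perchet (2019). The Meet stage simulates a beeping channel (Cornejo and Kuhn, 2010) and runs classical bitwise arbitration on it. The indices are those of combinatorial UCB (Chen, Wang and Yuan, 2013), recomputed when a count doubles as in Jaksch et al. (2010).

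The square-root balance between checks and detection delay, which also underlies Proposition 3(2), is classical (Barlow et al., 1963). Paying in advance for a later cost is the accounting idea of amortized analysis (Tarjan, 1985). Here the payments are actual turns on arms.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Draw the entries of $F$ independently and uniformly from $[K]$. Fix $P,r,P',r',s$. For $u\in(KL,V]$, we compare $\sigma_{P,r}(u)=r+F(P,u-KL)$ with $\sigma_{P',r'}(u+s)$.

If $P'\ne P$, the second sequence is independent of $F(P,\cdot)$. If $P'=P$, then $s\ne0$, and $\sigma_{P,r'}(u+s)$ depends on $F$ at most through the entry $F(P,u+s-KL)$. In this case, reveal the entries in decreasing order if $s>0$ and in increasing order if $s<0$.

In both cases each comparison succeeds with conditional probability $1/K$. All of them fail with probability at most $e^{-V_0/K}=e^{-2m\beta-\lambda}$. The number of choices of $P,r,P',r',s$ is at most $4^{m\beta}m^2(T+KL+1)<4^{m\beta}e^\lambda$. By a union bound, a suitable table exists. ∎

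### B.2 The event $\mathcal E$

We define three types of steps. In each case the type is determined before the random choices of that step.

- A step is *exposed* for $(i,x)$ if $i$ is in Check or Work and is not testing, and $x$ either listens, or beeps while $i$ is prescribed arm 1.
- A step is *quiet* if all active players listen.
- A step is *unanswered* for $i$ if she is testing, and every other active player either listens or is prescribed an arm different from hers.

Let $G_t$ be the set of players active at both $t$ and $t+H$. This set is not random. Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Among any $L$ successive exposed steps for $(i,x)$, there is one at which $x$ pulls the same arm as $i$.
- **(E2)** Among any $L$ successive quiet steps of her stay, a player hears silence at least once. The same holds for $L$ successive quiet steps within one residue class modulo $2L$.
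- **(E3)** Among any $3\lambda$ successive unanswered steps for $i$, there is one at which she has no collision.
- **(E4)** All identifiers are distinct.
- **(E5)** For all $t$, $k$ and $N\ge1$, the first $N$ samples of arm $k$ recorded by players in $G_t$, if they exist, have an average within $\sqrt{\lambda/N}$ of $\mu_k$.

Since $m\le K$, we have $(1-1/K)^{m-1}\ge1/e$. The conditional success probabilities per step in (E1), (E2) and (E3) are thus at least $1/K$, $1/(eK)$ and $1/e$. For fixed players and a fixed first step, each of these statements fails with probability at most $e^{-\lambda}$. Two given identifiers coincide with probability $4^{-\lambda}$.

Whether a sample of arm $k$ is recorded at a step, and by whom, is decided independently of its value. At most one is recorded per step. The samples in (E5) are therefore successive terms of an i.i.d. Bernoulli$(\mu_k)$ sequence. By Hoeffding's inequality, each $(t,k,N)$ fails with probability at most $2e^{-2\lambda}$.

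Finally, $M\le mT\le T^2$ and $e^{-\lambda}\le T^{-8}$. A union bound gives
$$\Pr(\mathcal E^c)\le(T^5+T^4+5T^3)\,T^{-8}\le T^{-2}.$$

Sections B.3–B.6 work on $\mathcal E$. By (E4), distinct teammates have distinct roles.

### B.3 Proof of Lemma 2

Let $i$ be in Work at step $t$, having begun Check at step $v$. Let $x\ne i$ be active and not in Scatter at $t$. Let $a$ be the first step of $x$'s current attempt.

Suppose $a\ge v$. Then all $2L$ steps of $x$'s Scatter stage lie in $[v,t-1]$. Player $i$ never tests at two consecutive steps, so at least $L$ of these steps are exposed. By (E1), $i$ restarts by step $t$, a contradiction.

Hence $a<v$, and $x$ is in one attempt throughout $[v,t]$. Suppose $x$ has not begun Check by step $v+KL-1$. Then she listens or beeps during the first $KL$ steps of $i$'s Check. Player $i$ spends $L$ of these steps on arm 1, and those steps are exposed. Again (E1) gives a contradiction.

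So $x$ began Check at some step $v'<v+KL$, and follows her plan from $v'$ to $t$. Apply Lemma 1 with $s=v-v'$. Player $i$ had no collision in Check, so the two plans are equal and $s=0$. Thus $x$ is her teammate and is in Work at $t$. ∎

### B.4 Proof of Lemma 3

Say that a player *passes* a test if she has a collision at each of its steps. Suppose that no teammate with the other role of the test is in Work at any of these steps. By Lemma 2 all $3\lambda$ steps are unanswered, so by (E3) she does not pass. A player who passes therefore has a partner who was in Work during the test. That partner was in Work at the start of the block and has passed all her own earlier tests.

Let role $r$ complete the roll call. If $r>1$, she passed $(r-1,r)$ in the first half. So role $r-1$ was held and, if $r>2$, passed $(r-2,r-1)$. Continuing in this way covers all smaller roles. If $r<n$, she passed $(r,r+1)$ in the second half, and the same induction covers all larger roles. This proves the first claim.

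Now let the stint be certified. Its first block begins at $t_0+H$, so all holders belong to $G_{t_0}$. Conversely, a player in $G_{t_0}$ cannot be in Scatter at all $H+1$ steps of $[t_0,t_0+H]$. By Lemma 2 she is a teammate, and hence a holder.

Each holder found her own record at her role, and the record did not change between Meet and $t_0$. Thus $N_k$ and $S_k$ describe exactly the samples of arm $k$ recorded by $G_{t_0}$ before $t_0$. Now (3) follows from (E5). It is trivial when $N_k=0$. ∎

### B.5 Proof of Lemma 4

Let $B$ be a sufficiently large constant multiple of $mK^2\log^2T$. Every stage other than Wait has length $O(mK^2\log^2T)$.

**Claim A.** Suppose a player $x$ begins an attempt at $t$, and the active set is constant on $[t,t+B]$. Then by step $t+B$, and within this attempt of $x$, all active players enter Work together, with a plan that lists exactly their records.

*Proof.* Player $x$ beeps on $[t',t'+D-1]$, where $t'=t+H$. During this interval nobody hears silence, so nobody leaves Wait. By Lemma 2, nobody is in Work.

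A player in Meet at $t'$ leaves that stage within $3L$ steps. A player in Check restarts within $V$ further steps, since she cannot enter Work. A player in Scatter reaches Tone within $H$ further steps. By the choice of $D$, everybody is in Tone or Wait at step $t'+D-1$. Let $t^*<t'+2D$ be the last step of the last of these Tone stages. At step $t^*+1$, everybody is in Wait.

The $L$ steps after $t^*$ are quiet, because a player's first beep in Meet comes at her step $2L$. By (E2), everybody hears silence during them. The steps $s_i$ at which the players begin Meet therefore differ by less than $L$. Let $s^*=\max_is_i$.

We now follow Meet for as long as nobody restarts. For $d=s^*-s_i$, someone beeps at each of $i$'s steps $2La+d$. For $s^*-s_i<d<L$, all these steps are quiet, so by (E2) she hears silence at one of them. She therefore selects $d=s^*-s_i$, and all players begin the exchange at step $s^*+2L(L+1)$.

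By (E2), in every slot each player reads the OR of the bits sent. Each pass thus produces the largest record not yet listed, or the zero string if none remains. All players obtain the same complete plan.

All beeps in this Meet lie in stretches of $L$ steps, separated by at least $L$ quiet steps. Any $3L$ consecutive steps therefore contain $L$ consecutive quiet steps. By (E2), no player can be the first to restart for lack of silence. Finally, distinct roles of one team never collide in Check, so all players enter Work. ∎

Call a step *calm* if all active players are in Work.

**Claim B.** If the active set is constant and nonempty on $[t,t+2B]$, then this interval contains a calm step.

*Proof.* If an attempt begins in $[t,t+B]$, apply Claim A. Otherwise everybody is past Tone by step $t+H+D$. By (E2), someone is past Wait within $L$ more steps, and she reaches Work by $t+B$. Nobody is in Scatter at that time, so Lemma 2 gives a calm step. ∎

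Divide $\mathcal T^j$ into at most $2M^j$ intervals on which the active set is constant. By Claim B, every maximal run of non-calm steps within an interval has length at most $2B$.

A run that does not begin at the first step of its interval begins with a new attempt. By Claim A, unless the interval ends first, this run ends with a team whose plan lists exactly the active players. Such a team has no unexpected collision and no failed test. The next run in the interval can then be caused only by a count reaching a power of two.

Each player's counts reach a power of two at most $K(1+\log_2T)$ times. The number of runs is therefore at most $4M^j+M^jK(1+\log_2T)$, which gives the bound on $Z^j$. Every attempt except possibly the last contains $H$ steps of Scatter, which gives the bound on $J^j$. ∎

### B.6 Proof of Lemma 5

Consider a cycle that $j$ completes in a certified stint, and an arm $k\in\mathcal A$. In this cycle she is assigned $k$ at most three times and records exactly one sample of it.

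Let $x_j$ be her count of $k$ after the cycle, and $s_j$ her count at the start of the stint. She has not restarted, so $(s_j,x_j]$ contains no power of two. Hence $s_j\ge1$ and $x_j<2s_j$. Since $N_k\ge s_j$, inequality (3) gives
$$0\le U_k-\mu_k\le2\sqrt{2\lambda/x_j}.\tag{8}$$

For fixed $j$ and $k$, different cycles have different values of $x_j$. If these values are all at most $y$, then
$$W^j(\{k\})\le3\sum_{1\le x\le y}2\sqrt{2\lambda/x}\le12\sqrt{2\lambda y}.\tag{9}$$
Her final counts sum to at most $T^j$, so Cauchy–Schwarz gives the first bound.

If $k\in\mathcal A$, then $U_k\ge\mu_{(n)}\ge\mu_{(m)}$ by (3). For $\mu_k<\mu_{(m)}$, inequality (8) then forces $x_j\le8\lambda/(\mu_{(m)}-\mu_k)^2$. Inserting this into (9) gives the last bound.

For the sum over players, fix a cycle and an arm $k\in\mathcal A\cap\mathcal K$. Let $G\neq\emptyset$ be the set of players who complete this cycle in a certified stint. Then $N_k\ge\sum_{i\in G}s_i\ge\frac12\sum_{i\in G}x_i$. By (3) and the inequality between arithmetic and harmonic means, this pair of a cycle and an arm contributes at most
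$$6|G|\sqrt{\frac{2\lambda}{\sum_{i\in G}x_i}}\le6\sqrt{2\lambda}\,\Big(\sum_{i\in G}\frac1{x_i}\Big)^{1/2}.$$

Completed cycles are disjoint by Lemma 2, and a cycle of $2n$ steps has $n$ arms. There are therefore at most $T/2$ such pairs. Over all pairs, the terms $1/x_i$ sum to at most $M|\mathcal K|(1+\ln T)$. Cauchy–Schwarz gives the second bound. ∎

### B.7 Proof of Proposition 3

**Part 1.** We use the following result of Auer et al. (2002, proof of Theorem 5.1). For $\ell\ge K\ge2$ there is an $\epsilon>0$ with this property: if one uniformly random arm is Bernoulli$(\frac12+\epsilon)$ and the others are Bernoulli$(\frac12)$, then every single-player algorithm has expected regret $\Omega(\sqrt{K\ell})$ over $\ell$ steps.

Give the players disjoint intervals of length $\ell=\lfloor T/M\rfloor$. Each runs a single-player algorithm, so the total regret, averaged over the good arm, is $\Omega(M\sqrt{K\ell})$. Some choice of the good arm attains at least this average. For that choice, some player has at least a $1/M$ fraction of the total.

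**Part 2.** Let $w=\lfloor\sqrt T\rfloor$ and fix $w$ disjoint windows of length $w$. First let two players stay throughout. A collision costs $3/2$ in total regret, and no step has negative total regret. If every window contains a collision with probability at least $1/2$, then $R(T)\ge3w/4$.

Otherwise, some window is collision-free on an event $E$ of probability above $1/2$. On $E$, at most one player pulls the best arm at each step of the window. Hence for one player $i$, the number $O_i$ of steps of the window that she spends off the best arm satisfies $\mathbb E[\mathbb 1_EO_i]\ge w/4$.

Now remove the other player from the start of this window onwards, and couple the two runs. On $E$, player $i$ acts identically through the window. She is now alone, so each step off the best arm costs at least $1/2$, and $R(T)\ge w/8$. In both cases some player has expected regret at least $w/16$.

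**Part 3.** Player 1 stays throughout. Each of the other $M-1$ players visits for one step, at distinct times. A visitor's arm has a distribution that does not depend on the means, and it is independent of player 1's choice. Let $p_1\ge p_2$ be the two largest probabilities in this distribution.

If $p_2\ge1/(4K)$, give the two corresponding arms mean 1 and all others mean 0. During a visit $b_t=1$, while player 1 earns at most $1-p_2$ in expectation.

If $p_2<1/(4K)$, then $p_1>3/4$. Give the corresponding arm mean 1 and all others mean 0. During a visit $b_t=1/2$, while player 1 earns less than $1/4$ in expectation.

In both cases each visit costs her at least $1/(4K)$ in expectation, and her regret is nonnegative at every step when she is alone. ∎
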